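\documentclass[10pt, reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Fl}{\operatorname{Fl}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\eps}{\varepsilon}

\title[Exact controllability of the Camassa--Holm equation by one localized force]{Global Exact Controllability of the Velocity and the Flow of the Periodic Camassa--Holm Equation by One Localized Force}
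\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Camassa--Holm equation on the circle with a force $a(t)g(x)$, where the real function $a\in L^2(0,T)$ is the only control. For every $s\ge2$ we exhibit fixed profiles $g$, of finite smoothness adapted to $s$ and of arbitrarily small support, with the following property. In any positive time, any velocity in $H^s(\T)$ can be steered exactly to any other, while the fluid particles are displaced exactly by any prescribed orientation preserving $H^s$ diffeomorphism. The proof uses the return method, along a trajectory that sends momentum around the circle and absorbs it again.
\end{abstract}

\keywords{Camassa--Holm equation. Exact controllability. Lagrangian controllability. Scalar control. Return method}
\subjclass{93B05; 93C20; 35Q35; 58D05}
\maketitle

\section{Introduction}

The subject of this paper is the Camassa--Holm equation on $\T:=\R/2\pi\Z$,
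\begin{equation}\label{CH}
u_t-u_{txx}+2\kappa u_x+3uu_x=2u_xu_{xx}+uu_{xxx}.
\end{equation}
Here $u(t,x)$ is the velocity of a shallow layer of water and $\kappa$ is a real constant. The equation appears in the work of Fuchssteiner and Fokas \cite{FF}, and Camassa and Holm \cite{CH} obtained it as a model for water waves. It is also a geodesic equation on a group of diffeomorphisms (see \cite{Mis,EK}). The full mechanical state therefore consists of the velocity together with the positions of the particles.

We drive the equation by a single actuator of fixed shape $g$:
\begin{equation}\label{ctrl}
\begin{cases}
u_t-u_{txx}+2\kappa u_x+3uu_x=2u_xu_{xx}+uu_{xxx}+a(t)g(x), & (t,x)\in(0,T)\times\T,\\
u(0,x)=u_0(x).
\end{cases}
\end{equation}
Two results motivate this problem. Glass \cite{Glass} proved that the velocity is globally exactly controllable by a force that may be chosen freely, as a function of $(t,x)$, on a subinterval. That force is localized but infinite dimensional. Chowdhury, Dutta and Mondal \cite{CDM} proved global approximate controllability in $H^s$, $s>\frac32$, by a force with values in $\operatorname{span}\{1,\sin x,\cos x\}$, and they raised the question of the optimal control space. That force is finite dimensional, but it acts everywhere and reaches the target only approximately. We show that a force can be localized, one dimensional and exact at once, and that it can place every particle as well.

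We write $\langle\xi\rangle=(1+\xi^2)^{1/2}$, $\hat f(\xi)=\int e^{-i\xi x}f(x)\,dx$ on $\T$ or on $\R$, and $H^s=H^s(\T;\R)$. For $s>\frac32$ let
$$\D^s=\{\psi:\R\to\R\ :\ \psi-\id\in H^s,\ \psi'>0\}.$$
This is the group of lifts of orientation preserving $H^s$ diffeomorphisms of $\T$. The flow of a velocity field $u$ defined for $t\in[t_0,t_1]$ is the solution of
$$\phi_t(t,y)=u(t,\phi(t,y)),\qquad \phi(t_0,y)=y\in\R,$$
and we put $\Fl(u)=\phi(t_1,\cdot)$.

\begin{definition}\label{def_profile}
A profile of order $r\ge0$ is a compactly supported finite real measure $\gamma$ on $\R$ such that $\hat\gamma(0)=1$ and, for some $C>0$ and all $\xi\in\R$,
\begin{equation}\label{symbol}
C^{-1}\langle\xi\rangle^{-r}\le|\hat\gamma(\xi)|\le C\langle\xi\rangle^{-r},\qquad |\hat\gamma'(\xi)|\le C\langle\xi\rangle^{-r-1}.
\end{equation}
For $0<\ell\le1$ we denote by $g_\ell$ the periodization of $\ell^{-1}\gamma(x/\ell)$, and we set $g_0=\delta_0$. Thus $\hat g_\ell(k)=\hat\gamma(\ell k)$ for $k\in\Z$.
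\end{definition}

The Dirac mass is a profile of order $0$, and the ramp $2(1-x)\mathbf 1_{[0,1]}(x)$ is a profile of order $1$. Nonnegative profiles of every order are given in the Appendix. We prove the following.

\begin{theorem}\label{main}
Let $s\ge2$ and let $\gamma$ be a profile of order $s-2$. There is $\ell_0>0$, depending only on $\gamma$, such that the following holds for $g=g_\ell$ with $0<\ell\le\ell_0$. For all $\kappa\in\R$, $T>0$, $u_0,u_1\in H^s$ and $\psi\in\D^s$, there is a control $a\in L^2(0,T;\R)$ for which \eqref{ctrl} has a unique solution $u\in C([0,T];H^s)$, and
$$u(T)=u_1,\qquad \Fl(u)=\psi.$$
\end{theorem}

\begin{remark}
The actuator does not depend on $\kappa$, on $T$ or on the data. By translation it can be placed in any given open interval. The number of controls is clearly minimal. The solution stays in $H^s$ on all of $[0,T]$, even if the uncontrolled wave would break.

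The limited smoothness of $g$ is necessary, and the theorem fails on the real line (see the Appendix). Unlike \cite{CDM}, we do not treat $\frac32<s<2$, and our controls are in $L^2$ rather than piecewise constant.
\end{remark}

Control by finitely many modes goes back to Agrachev and Sarychev \cite{AS}, whose method is used in \cite{CDM}. Agrachev \cite{Agr} asked whether such a force can also be localized, and Buffe, Duca and Parada \cite{BDP} recently obtained approximate controllability of this kind for the Navier--Stokes system on the torus. Shirikyan \cite{Shi} showed that the Euler equations are not exactly controllable by finitely many smooth modes. For particle positions, approximate results are due to Glass and Horsin \cite{GH} for the Euler equation, and to Nersesyan \cite{Ner15} for the velocity and the flow of the Navier--Stokes system with a finite dimensional force. Boundary stabilization of \eqref{CH} on an interval was studied by Perrollaz \cite{Per}.

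It is known that profiles of finite smoothness can give exact results. For linear transport with a scalar input, two sided bounds on the Fourier coefficients as in \eqref{symbol} characterize exact controllability; see Russell \cite{Rus} and Zhang \cite{Zha}. Beauchard and Laurent \cite{BL} used a similar condition and a hidden regularity for bilinear Schr\"odinger equations. Small time global exact controllability of such equations, with several controls, was recently proved in \cite{Ner26,BDR}. We know of no earlier exact controllability result for \eqref{CH} with finitely many controls, even for the velocity alone.

Let us describe the proof. With one control, a large short pulse produces the quadratic term of the equation with only one sign, so the saturation argument of \cite{CDM} is not available. We use instead the return method and the time scaling of Coron \cite{Cor}. The difficulty is to find a nontrivial trajectory from rest exactly back to rest. A deconvolution turns \eqref{ctrl} into a transport equation with the point source $a(t)\delta_0$, with estimates that are uniform in $\ell$. For $\ell=0$ we inject positive momentum through this point until the fluid is close to the uniform flow $u\equiv1$. This construction persists for small $\ell$, although the source is characteristic at the moment of departure. Near the uniform flow, Ingham's inequality gives exact control, and a reversal brings the fluid back to rest. This yields the control of the velocity.

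To move the particles, we insert a geodesic between two fast transfers, as Glass, Kolumb\'an and Sueur \cite{GKS} did for a rigid body. In our setting the configuration space is infinite dimensional and the transfers themselves displace the particles by an amount of order one. We therefore determine the geodesic and the transfers together, by one fixed point argument. This realizes an open subset of $\D^s$, and the group structure gives the rest. The paper is arranged as follows.
\begin{itemize}
\item Section 2 reformulates the equation and states the propositions that we need.
\item Section 3 deduces Theorem \ref{main} from them.
\item Section 4 proves the propositions.
\item Section 5 gives explicit profiles and comments on the hypotheses.
\end{itemize}

\section{Reformulation and properties}

We fix $s\ge2$, $r=s-2$ and a profile $\gamma$ of order $r$. Constants may depend on $\gamma$. In this section and in Section 4 they do not depend on $\ell\in[0,1]$. The norm of $L^2(\T)$ is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the duality pairing on $\T$.

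The kernel of $(1-\partial_{xx})^{-1}$ is the even Lipschitz function given by $G(x)=\cosh(x-\pi)/(2\sinh\pi)$ on $[0,2\pi]$. It satisfies $\min G>0$, $|G'|\le G$ and $G*1=1$. In terms of the momentum $m=u-u_{xx}+\kappa$, equation \eqref{ctrl} with $g=g_\ell$ reads
\begin{equation}\label{mom}
m_t+\cL_um=a(t)g_\ell,\qquad u=G*m-\kappa,\qquad \cL_vm:=(vm)_x+v_xm .
\end{equation}
We always understand it in this form, in the sense of distributions. Note that
\begin{equation}\label{prod}
\|\cL_vm\|_{H^{-1}}\le C\|v\|_{H^1}\|m\|.
\end{equation}

For $\ell\in[0,1]$ set
$$\|v\|_\ell^2=\sum_{k\in\Z}\langle k\rangle^4\langle\ell k\rangle^{2r}|\hat v(k)|^2,\qquad |v|_\ell=\sum_{k\in\Z}\langle k\rangle\langle\ell k\rangle^{r}|\hat v(k)|,\qquad J_\ell p=G*g_\ell*p .$$
The space $X_\ell$ with norm $\|\cdot\|_\ell$ is $H^s$ if $\ell>0$ and $H^2$ if $\ell=0$. By \eqref{symbol}, $J_\ell:L^2\to X_\ell$ is an isomorphism, with uniform bounds for it and its inverse, and $J_\ell1=1$. Splitting the sum at $|k|=N\ge1$ gives
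\begin{equation}\label{interp}
\|v\|_{C^1}\le C|v|_\ell,\qquad |v|_\ell\le C_N\|v\|+CN^{-1/2}\|v\|_\ell .
\end{equation}
In particular, on bounded subsets of $H^2$, convergence in $L^2$ implies convergence in $C^1$.

On a compact time interval $I$, let
$$\cB_\ell(M)=\Big\{v\in C(I;C^1(\T)):\ \sup_{t\in I}\|v(t)\|_\ell\le M\Big\}.$$
This is a closed convex subset of $C(I;C^1)$, and it always carries the topology of that space. Convergence of velocity fields in $C(I;C^1)$ implies convergence of their flows, and of the inverse flows, in $C^1$, uniformly in time.

A \emph{trajectory} with parameters $(\ell,\kappa)$ is a solution $u\in C(I;X_\ell)$ of \eqref{mom} for some control $a\in L^2(I;\R)$. It is \emph{free} if $a=0$. Trajectories with matching end states can be concatenated, and constants are free trajectories.

We use two known facts.
\begin{enumerate}
\item[(F1)] $\D^s$ is a topological group \cite{IKT}, and $\Fl:L^1(I;H^s)\to\D^s$ is well defined and continuous \cite{BV}. Being convex, $\D^s$ is connected.
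\item[(F2)] For $\kappa=0$, equation \eqref{CH} is the geodesic equation of a smooth spray on $\D^s$ (\cite[Corollary 3.11]{EK}; see also \cite{Mis}). Hence its maximal solution $S_tz\in H^s$ with $S_0z=z$ is defined and continuous on an open set of pairs $(t,z)$ containing $\{0\}\times H^s$. Moreover, $\Exp(z):=\Fl\big((S_tz)_{0\le t\le1}\big)$ is a homeomorphism from an open neighborhood of $0$ in $H^s$ onto an open neighborhood of $\id$ in $\D^s$.
\end{enumerate}
For general $\kappa$, the free trajectories are
\begin{equation}\label{gal}
f_z(t,x)=(S_tz)(x+\kappa t)-\kappa,\qquad\text{and}\qquad \Fl\big(f_z|_{[0,1]}\big)=\Exp(z)-\kappa .
\end{equation}

The next lemma replaces the actuator by a point source. For $p\in L^2$, the product $vp_x$ means $(vp)_x-v_xp$.

\begin{lemma}[Deconvolution]\label{lem_E}
For $v\in X_\ell$ there is an operator $E_\ell(v)$ on $L^2$, linear in $v$, such that
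\begin{equation}\label{conj}
\cL_v(g_\ell*p)=g_\ell*\big(vp_x+E_\ell(v)p\big),\qquad \|E_\ell(v)\|_{L^2\to L^2}\le C|v|_\ell,\qquad E_\ell(1)=0 .
\end{equation}
If $\ell_j\to\ell$, $v_j\to v$ in $L^2$ and $\|v_j\|_{\ell_j}\le M$, then $E_{\ell_j}(v_j)\to E_\ell(v)$ strongly.
\end{lemma}

\begin{proof}
Comparing Fourier coefficients gives the identity with
$$E_\ell(v)=\frac{i}{2\pi}\sum_{k\in\Z}\hat v(k)\,e^{ikx}\,e_\ell(D,k),\qquad e_\ell(\xi,k)=(\xi+2k)\frac{\hat\gamma(\ell\xi)}{\hat\gamma(\ell(\xi+k))}-\xi ,$$
where $e_\ell(D,k)$ is the Fourier multiplier with symbol $e_\ell(\cdot,k)$. By \eqref{symbol}, the quotient has modulus at most $C\langle\ell k\rangle^r$. If $|\xi|>2|k|$, the mean value theorem shows that it differs from $1$ by at most $C\ell|k|/\langle\ell\xi\rangle\le C|k|/|\xi|$. Treating $|\xi|\le2|k|$ and $|\xi|>2|k|$ separately, we get
$$|e_\ell(\xi,k)|\le C|k|\langle\ell k\rangle^r,$$
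which proves \eqref{conj}. For the last assertion, the terms with $|k|>N$ have total norm at most $CMN^{-1/2}$. Each remaining term converges strongly, because its symbol converges pointwise and boundedly.
\end{proof}

Thus $u=J_\ell p-\kappa$ is a trajectory with control $a$ if and only if $p\in C(I;L^2)$ and $p_t+up_x+E_\ell(u)p=a\delta_0$. We need the corresponding linear problem
\begin{equation}\label{lin}
p_t+vp_x+E_\ell(v)p+Bp=a(t)\delta_0,\qquad p(0)=p_0,
\end{equation}
where $B$ is either $0$ or the operator $p\mapsto2G'*p$.

\begin{proposition}[Linear well-posedness]\label{p_lin}
Let $v\in\cB_\ell(M)$ on $[0,T]$ satisfy $\sup_t|v(t)|_\ell\le K$ and $v(t,0)>0$ for $t>0$. Let $p_0\in L^2$ and $b:=a/\sqrt{v(\cdot,0)}\in L^2(0,T)$. Then \eqref{lin} has a solution $p\in C([0,T];L^2)$, unique among weakly continuous $L^2$ valued solutions, and
\begin{equation}\label{linest}
\sup_t\|p(t)\|\le C(K,T)\big(\|p_0\|+\|b\|_{L^2(0,T)}\big).
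\end{equation}
For problems satisfying these hypotheses with the same $M$, $T$ and $B$, the following hold.
\begin{enumerate}
\item[(i)] If $\ell$ is fixed and $p_0,b$ stay bounded, then $J_\ell p$ stays in a compact subset of $C([0,T];C^1)$. If in addition $v_j\to v$ in $C([0,T];C^1)$, $p_{0,j}\rightharpoonup p_0$ and $a_j\rightharpoonup a$ weakly in $L^2$, then $J_\ell p_j\to J_\ell p$ in $C([0,T];C^1)$.
\item[(ii)] If $\ell_j\to\ell$, $v_j\to v$ in $C([0,T];C^1)$, and $p_{0,j}\to p_0$, $b_j\to b$ strongly in $L^2$, then $p_j\to p$ in $C([0,T];L^2)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Stability]\label{p_stab}
Let $u^1,u^2\in C(I;H^2)$ solve \eqref{mom} with the same $\kappa$ and the same force. For $t,t'\in I$,
$$\|u^1(t)-u^2(t)\|_{H^1}\le C\|u^1(t')-u^2(t')\|_{H^1},$$
where $C$ depends only on $|I|$, $\kappa$ and a bound for the two solutions in $C(I;H^2)$. In particular, solutions are unique in this class.
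\end{proposition}

We state local controllability in terms of a fixed point map, because this map will later be coupled to another unknown.

\begin{proposition}[Control near the uniform flow]\label{p_loc}
There are $\eta_0,c_*>0$ with the following property. Let $\ell\in[0,1]$, $0<\eta\le\eta_0$ and $|\kappa|\le c_*\eta$. Put
$$\cW=\{w:\|w-1\|_\ell\le c_*\eta\}\subset C^1(\T),\qquad \cV=1+\cB_\ell(\eta)\quad\text{on }[0,4\pi].$$
Then the elements of $\cV$ are positive, and there is a continuous map $\cT:\cW\times\cW\times\cV\to\cV$ with relatively compact range such that every solution $v$ of $\cT(w_0,w_1,v)=v$ is a trajectory from $w_0$ to $w_1$.
\end{proposition}

By Schauder's theorem such a $v$ exists for all $w_0,w_1\in\cW$. The next two propositions deal with leaving the state of rest.

\begin{definition}
A launch of width $\ell$ is a trajectory $\bar u$ on an interval $[0,\bar T]$, with parameters $(\ell,0)$ and control $\bar a$, such that $\bar u(0)=0$, $\bar u(t,0)>0$ for $0<t\le\bar T$, and $c_0t\le\bar a(t)\le t/c_0$ near $t=0$ for some $c_0>0$.
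\end{definition}

\begin{proposition}[Launch by a point force]\label{p_launch}
There are launches of width $0$ whose final states are arbitrarily close to $1$ in $H^2$.
\end{proposition}

\begin{proposition}[Persistence of launches]\label{p_pers}
Let $\bar u$ be a launch of width $\bar\ell$ on $[0,\bar T]$ with control $\bar a$, and assume $\langle g_{\bar\ell},G\rangle>0$. Let $f_j$ be free trajectories on $[0,\bar T]$ with parameters $(\ell_j,\kappa_j)\to(\bar\ell,0)$, such that
$$\sup_t\|f_j(t)\|_{\ell_j}\to0,\qquad f_j(t,0)\ge0\quad\text{for }0\le t\le\bar T .$$
Then for large $j$ there is a trajectory $u_j$ on $[0,\bar T]$ with parameters $(\ell_j,\kappa_j)$, control $\bar a$ and $u_j(0)=f_j(0)$. It satisfies $u_j(t,0)>0$ for $t>0$, and
$$J_{\ell_j}^{-1}u_j\to J_{\bar\ell}^{-1}\bar u\quad\text{in }C([0,\bar T];L^2).$$
\end{proposition}

Finally we record the symmetries of the problem, which follow by substitution in \eqref{mom}. The reflection $\check\gamma=\gamma(-\,\cdot)$ is again a profile of order $r$.

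\begin{lemma}\label{lem_sym}
Let $u$ be a trajectory for $(\gamma,\kappa)$ with control $a$. With the same $\ell$:
\begin{enumerate}
\item[(a)] for $\lambda>0$, $\lambda u(\lambda t,x)$ is a trajectory for $(\gamma,\lambda\kappa)$, with control $\lambda^2a(\lambda t)$ and flow $\Fl(u)$;
\item[(b)] $-u(-t,x)$ is a trajectory for $(\gamma,-\kappa)$, with control $a(-t)$ and flow $\Fl(u)^{-1}$;
\item[(c)] $u(-t,-x)$ is a trajectory for $(\check\gamma,\kappa)$, with control $-a(-t)$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem \ref{main}}

We take Propositions \ref{p_lin}--\ref{p_pers} for granted and argue in four steps. Uniqueness is contained in Proposition \ref{p_stab}.

\vspace{2.5mm}
\textbf{Step 1. A trajectory from rest to rest, and transfers along it.}
Take a launch $\bar u$ of width $0$ from Proposition \ref{p_launch}. Since $\langle g_0,G\rangle=G(0)>0$, Proposition \ref{p_pers} applies with $f_j=0$, $\kappa_j=0$ and any sequence $\ell_j\to0$. So for small $\ell$ the same control produces a launch $u_\ell$ of width $\ell$, and
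$$\limsup_{\ell\to0}\|u_\ell(\bar T)-1\|_\ell\le C\|\bar u(\bar T)-1\|_{H^2}.$$
Choose $\bar u$ so that the right side is less than $c_*\eta_0$. By Proposition \ref{p_loc}, for small $\ell$ we can extend $u_\ell$ to a launch that ends exactly at $1$.

Choose $\ell_0$ so that, for all $\ell\le\ell_0$, this holds for both $\gamma$ and $\check\gamma$, and $\langle g_\ell,G\rangle>0$. Since $G$ is even, these requirements are symmetric in $\gamma$ and $\check\gamma$. From now on $\ell\in(0,\ell_0]$ is fixed.

By waiting at the state $1$, we may give the two launches the same duration, again denoted $\bar T$. Let $u^+$ be the launch for $\gamma$. Lemma \ref{lem_sym}(c) turns the launch for $\check\gamma$ into a trajectory $u^-$ for $\gamma$ on $[-\bar T,0]$, going from $1$ to $0$. Following $u^+$, then the constant $1$ for a time $4\pi$, then $u^-$, we go from rest to rest with $\kappa=0$. Let $T_*=2\bar T+4\pi$ be the duration of this trajectory and $\bar\Psi\in\D^s$ its flow.

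Let $\mathcal N$ be a neighborhood of $\bar\Psi$ in $\D^s$. Consider free trajectories $f^+$ on $[0,\bar T]$ and $f^-$ on $[-\bar T,0]$, with the same $\kappa$, such that
\begin{equation}\label{small}
|\kappa|\le\rho,\qquad \sup_t\|f^\pm(t)\|_{H^s}\le\rho,\qquad f^\pm(t,0)\ge0 .
\end{equation}
Apply Proposition \ref{p_pers} with $\ell_j=\bar\ell=\ell$ to both launches, and use Lemma \ref{lem_sym}(c). For small $\rho$, the controls of $u^\pm$ produce trajectories $U^\pm$ with $U^\pm(0)=f^\pm(0)$. Moreover $\sup_t\|U^\pm-u^\pm\|_{H^s}\to0$ as $\rho\to0$, uniformly under \eqref{small}.

Elements of $\cV$ are weakly continuous in $H^s$, hence measurable, and lie within $C\eta$ of $1$ in $L^1(0,4\pi;H^s)$. By (F1) we may therefore choose first $\eta\le\eta_0$ and then $\rho\le c_*\eta$ so small that $U^\pm(\pm\bar T)\in\cW$ and
$$\Psi(f^+,f^-,v):=\Fl(U^-)\circ\Fl(v)\circ\Fl(U^+)\in\mathcal N\qquad\text{for all }v\in\cV .$$
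Put
$$\cT^*(f^+,f^-,v)=\cT\big(U^+(\bar T),U^-(-\bar T),v\big).$$
If $v$ is a fixed point of $\cT^*(f^+,f^-,\cdot)$, then the concatenation of $U^+$, $v$ and $U^-$ is a trajectory from $f^+(0)$ to $f^-(0)$, of duration $T_*$ and with flow $\Psi(f^+,f^-,v)$. We call it a \emph{transfer}. Transfers exist by Schauder's theorem.

For fixed $\kappa$, Proposition \ref{p_stab} and \eqref{interp} show that $\Psi$ and $\cT^*$ are continuous functions of $(f^+(0),f^-(0),v)$ when states and diffeomorphisms carry the $C^1$ topology.

\vspace{2.5mm}
\textbf{Step 2. Exact control of the velocity in small time.}
Let $\kappa\in\R$, $u_0\in H^s$ and $\tau>0$. Let $f$ be the free trajectory starting from $u_0$. The function $f(\cdot,0)$ is continuous. So there are $0\le t_1<t_2<\tau$, within the lifespan of $f$, such that $f(\cdot,0)\ge0$ on $[t_1,t_2]$ or $f(\cdot,0)\le0$ on $[t_1,t_2]$. The symmetry $u\mapsto-u(t,-x)$, which combines (b) and (c) of Lemma \ref{lem_sym}, reduces the second case to the first for $(\check\gamma,-\kappa)$.

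In the first case, for small $\eps>0$ the pair
$$f^+(t)=\eps f(t_1+\eps t),\qquad f^-=0$$
satisfies \eqref{small} with $\eps\kappa$ in place of $\kappa$. Take a transfer and apply Lemma \ref{lem_sym}(a) with $\lambda=1/\eps$. We obtain a trajectory with parameter $\kappa$ from $f(t_1)$ to $0$, of duration $\eps T_*$. Hence $u_0$ can be steered to $0$ in time less than $\tau$.

Applying this to $-u_1$ and $-\kappa$, and using Lemma \ref{lem_sym}(b), we can also steer $0$ to any $u_1\in H^s$ in time less than $\tau$.

\vspace{2.5mm}
\textbf{Step 3. An open set of displacements.}
We claim that there are $\kappa_0>0$ and a nonempty open set $\mathcal O\subset\D^s$ such that, whenever $|\kappa|\le\kappa_0$, every $\psi\in\mathcal O$ is the flow of a trajectory from $0$ to $0$ of duration at most $3$.

Choose a constant $c>0$ in the neighborhood on which $\Exp$ is a homeomorphism. Then $S_tc=c$ and $\Exp(c)=\id+c$. By (F2), that neighborhood contains a closed ball $\mathcal Z\subset H^s$ centered at $c$ such that, for $z\in\mathcal Z$ and $|t|\le2$, the functions $S_tz$ exist, are bounded in $H^s$, and satisfy $S_tz\ge c/2$.

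The set $\Exp(\mathcal Z)$ is a neighborhood of $\id+c$. By continuity of the group operations, there are an open neighborhood $\mathcal O$ of $\bar\Psi\circ(\id+c)\circ\bar\Psi$, a neighborhood $\mathcal N$ of $\bar\Psi$, and $\kappa_0\in(0,c/2)$ such that
\begin{equation}\label{range}
\Psi_2^{-1}\circ\psi\circ\Psi_1^{-1}+\kappa\in\Exp(\mathcal Z)\qquad\text{for }\psi\in\mathcal O,\ \ \Psi_1,\Psi_2\in\mathcal N,\ \ |\kappa|\le\kappa_0 .
\end{equation}
Take $\eta$ and $\rho$ from Step 1 for this $\mathcal N$, and fix $\psi\in\mathcal O$ and $|\kappa|\le\kappa_0$.

For $z\in\mathcal Z$, the free trajectories $f_z$ in \eqref{gal} are positive and uniformly bounded in $H^s$ for $|t|\le2$. So we can fix $0<\eps\le1/T_*$ such that, for all $z\in\mathcal Z$, both pairs
$$(f^+,f^-)=\big(0,\ \eps f_z(\eps\,\cdot)\big),\qquad (f^+,f^-)=\big(\eps f_z(1+\eps\,\cdot),\ 0\big)$$
satisfy \eqref{small} with $\eps\kappa$ in place of $\kappa$. Denote the corresponding maps of Step 1 by $\Psi_i(z,v)$ and $\cT_i^*(z,v)$, $i=1,2$.

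Give $\mathcal Z$ the $C^1$ topology, in which it is compact and convex. By Proposition \ref{p_stab} and \eqref{interp}, $z\mapsto f_z$ is continuous into $C([-2,2];C^1)$. Hence $\Psi_i$, $\cT_i^*$ and $\Exp|_{\mathcal Z}$ are continuous for the $C^1$ topologies. Since $\Exp$ is injective on the compact set $\mathcal Z$, its inverse on $\Exp(\mathcal Z)$ is continuous for these topologies too. By \eqref{range},
$$(z,v_1,v_2)\longmapsto\Big(\Exp^{-1}\big(\Psi_2(z,v_2)^{-1}\circ\psi\circ\Psi_1(z,v_1)^{-1}+\kappa\big),\ \cT_1^*(z,v_1),\ \cT_2^*(z,v_2)\Big)$$
is a continuous map of $\mathcal Z\times\cV\times\cV$ into itself. Its range is relatively compact, so it has a fixed point $(z,v_1,v_2)$.

At this fixed point $v_1$ and $v_2$ define transfers. Rescaled with $\lambda=1/\eps$, they lead from $0$ to $f_z(0)$ and from $f_z(1)$ to $0$, with parameter $\kappa$ and flows $\Psi_1$ and $\Psi_2$. Insert $f_z|_{[0,1]}$ between them. The resulting trajectory has duration $1+2\eps T_*\le3$, and its flow is
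$$\Psi_2\circ\big(\Exp(z)-\kappa\big)\circ\Psi_1=\psi .$$
This proves the claim.

\vspace{2.5mm}
\textbf{Step 4. Exact control of the velocity and the flow in a given time.}
Let $\mathcal G_\kappa$ be the set of $\psi\in\D^s$ that are flows of trajectories from $0$ to $0$, with parameter $\kappa$, of arbitrarily short duration. It is closed under composition. Apply Step 3 with parameter $\kappa/\lambda$ for large $\lambda$, and rescale. This gives $\mathcal O\subset\mathcal G_\kappa$ for every $\kappa\in\R$. By Lemma \ref{lem_sym}(b), also $\mathcal O^{-1}\subset\mathcal G_{-\kappa}^{-1}=\mathcal G_\kappa$.

Thus $\mathcal G_\kappa$ contains the symmetric open neighborhood $\mathcal O\circ\mathcal O^{-1}$ of the identity, and hence the subgroup that it generates. An open subgroup of a connected topological group is the whole group. Therefore $\mathcal G_\kappa=\D^s$.

Now let $\kappa,T,u_0,u_1,\psi$ be given. By Step 2 there are trajectories from $u_0$ to $0$ and from $0$ to $u_1$, each of duration less than $T/3$. Let $\Phi_0$ and $\Phi_1$ be their flows. Between them insert a trajectory from $0$ to $0$, of duration less than $T/3$, with flow $\Phi_1^{-1}\circ\psi\circ\Phi_0^{-1}$. Add a period of rest so that the total duration is $T$. This proves Theorem \ref{main}. \qed

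\section{Proof of the Propositions}

For a velocity field $v$ we denote its flow by $\phi$, normalized by $\phi(0)=\id$, and we put $Y(t)=\phi(t)^{-1}$. Thus $Y_t+vY_x=0$. For a function $\zeta$ on $\T$, set
$$\zeta_{t,\sigma}=\frac{\zeta\circ\phi_{t,\sigma}}{\partial_x\phi_{t,\sigma}},\qquad\text{where }\ \phi_{t,\sigma}=\phi(t)\circ Y(\sigma).$$

\begin{lemma}\label{lem_dual}
Let $v\in\cB_0(M)$ on $[0,T]$, and let $n\in C([0,T];L^2)$ satisfy $n_t+\cL_vn=F\in L^1(0,T;H^{-1})$. Then for $\zeta\in H^1$,
\begin{equation}\label{dual}
\langle n(t),\zeta\rangle=\langle n(0),\zeta_{t,0}\rangle+\int_0^t\langle F(\sigma),\zeta_{t,\sigma}\rangle\,d\sigma ,
\end{equation}
and
\begin{equation}\label{Hm1}
\|G*n(t)\|_{H^1}\le C(M,T)\Big(\|n(0)\|_{H^{-1}}+\int_0^t\|F(\sigma)\|_{H^{-1}}\,d\sigma\Big).
\end{equation}
\end{lemma}

\begin{proof}
The function $\log\partial_x\phi_{t,\sigma}=\int_\sigma^tv_x(t')\circ\phi_{t',\sigma}\,dt'$ is bounded in $L^\infty$, and then in $H^1$, by $C(M,T)$. Hence $\|\zeta_{t,\sigma}\|_{H^1}\le C(M,T)\|\zeta\|_{H^1}$.

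The function $h(\sigma)=\zeta_{t,\sigma}$ solves the adjoint equation $h_\sigma+vh_x-v_xh=0$, so it lies in $L^\infty(H^1)\cap W^{1,\infty}(L^2)$. Also $n\in C(L^2)\cap W^{1,1}(H^{-1})$. These regularities allow us to differentiate the pairing, as one sees by mollifying in $x$, and we get $\frac{d}{d\sigma}\langle n,h\rangle=\langle F,h\rangle$. This gives \eqref{dual}, and \eqref{Hm1} follows by duality.
\end{proof}

\subsection{Proof of Proposition \ref{p_lin}}
We have $e^{-CKT}\le Y_x\le e^{CKT}$. So the operators $R_tp=p\circ\phi(t)$ and their inverses are bounded on $L^2$ by $C(K,T)$, and they are strongly continuous in $t$. Put
\begin{equation}\label{theta}
\theta(t)=-Y(t,0),\qquad \theta'(t)=v(t,0)Y_x(t,0),\qquad \alpha(\theta(t))=\frac{a(t)}{v(t,0)} .
\end{equation}
The function $\theta$ is strictly increasing, so the last formula defines $\alpha$ on $(0,\theta(T))$. We extend it by zero. A change of variable gives
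$$\int_0^\infty\alpha^2\,d\tau=\int_0^Tb(t)^2\,Y_x(t,0)\,dt\le C(K,T)\|b\|_{L^2}^2 .$$

Let $P(t)=R_tp(t)$ and $A(t)=R_t\big(E_\ell(v(t))+B\big)R_t^{-1}$. Testing against $(\zeta\circ Y)Y_x$ with $\zeta$ smooth, as in Lemma \ref{lem_dual}, we see that \eqref{lin} is equivalent to
\begin{equation}\label{lagr}
P(t)=p_0+Q(t)-\int_0^tA(\sigma)P(\sigma)\,d\sigma,\qquad Q(t)=\int_0^{\theta(t)}\alpha(\tau)\,\delta_{-\tau}\,d\tau .
\end{equation}
Here $Q(t)$ is the periodization of $y\mapsto\alpha(-y)\mathbf 1_{(-\theta(t),0)}(y)$. At most $1+\theta(T)/2\pi\le C(K,T)$ translates overlap at any point. Hence $Q\in C([0,T];L^2)$ and $\sup_t\|Q(t)\|\le C(K,T)\|\alpha\|_{L^2}$.

By Lemma \ref{lem_E}, $A$ is strongly continuous and bounded by $C(K,T)$. So the Volterra equation \eqref{lagr} has a unique bounded solution. This solution is continuous in $L^2$, and Gronwall's lemma gives \eqref{linest}.

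(i) The functions $p$ are bounded in $C(L^2)$, and by the equation $p_t$ is bounded in $L^2(H^{-1})$. Hence $J_\ell p$ is bounded in $C(H^2)\cap C^{1/2}(H^1)$, which gives compactness in $C(C^1)$.

Along a sequence as in the statement, $E_\ell(v_j)\to E_\ell(v)$ in operator norm, uniformly in $t$, by \eqref{interp}. A subsequence of $p_j$ converges weakly in $L^2$, uniformly in $t$, to a weakly continuous solution of the limit problem. By uniqueness this solution is $p$, and the claim follows.

(ii) The flows converge in $C^1$. So Lemma \ref{lem_E} shows that $A_j(t)\to A(t)$ strongly and boundedly for every $t$. The linear maps $b\mapsto\alpha$ associated with $v_j$ are uniformly bounded. They converge on continuous functions with compact support in $(0,T)$, and therefore on all of $L^2$. Thus $\alpha_j\to\alpha$ in $L^2$, and $Q_j\to Q$ in $C([0,T];L^2)$. By \eqref{lagr} and Gronwall's lemma,
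$$\sup_t\|P_j-P\|\le C\Big(\|p_{0,j}-p_0\|+\sup_t\|Q_j-Q\|+\int_0^T\|(A_j-A)P\|\,dt\Big)\to0 .$$
Composing with the inverse flows gives $p_j\to p$ in $C([0,T];L^2)$. \qed

\subsection{Proof of Proposition \ref{p_stab}}
The difference $n=m^1-m^2$ of the momenta satisfies
$$n_t+\cL_{u^1}n=-\cL_{u^1-u^2}\,m^2,\qquad G*n=u^1-u^2 .$$
For $t\ge t'$ the estimate follows from \eqref{prod}, \eqref{Hm1} and Gronwall's lemma. For $t<t'$ apply the reversal of Lemma \ref{lem_sym}(b) first. \qed

\subsection{Proof of Proposition \ref{p_loc}}
Let $B=2G'*$. If $u=1-\kappa+J_\ell n$, then $m=1+g_\ell*n$ and $\cL_u1=2u_x=g_\ell*Bn$. By \eqref{conj}, $u$ is a trajectory exactly when $n\in C(L^2)$ solves
\begin{equation}\label{neq}
n_t+vn_x+E_\ell(v)n+Bn=a(t)\delta_0
\end{equation}
with $v=u$. We first control \eqref{neq} for an arbitrary $v\in\cV$.

We have $v=1+O(\eta)$, $\phi_y=1+O(\eta)$ and $\theta'=1+O(\eta)$. For small $\eta_0$ it follows that $v\ge\frac12$ and $\theta(4\pi)>3\pi$. In operator norm, $E_\ell(v)=E_\ell(v-1)=O(\eta)$. The operator $R_tBR_t^{-1}$ has the kernel
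$$2G'\big(\phi(t,y)-\phi(t,y')\big)\,\phi_y(t,y'),\qquad 0<y-y'<2\pi .$$
The argument of $G'$ lies in $(0,2\pi)$, where $G'$ is Lipschitz, and it equals $y-y'+O(\eta)$. Hence $R_tBR_t^{-1}=B+O(\eta)$. In the time $\tau=\theta(t)$, equation \eqref{lagr} for $N(\tau)=R_tn(t)$ becomes
\begin{equation}\label{Neq}
N_\tau+B_v(\tau)N=\alpha(\tau)\,\delta_{-\tau},\qquad \|B_v(\tau)-B\|_{L^2\to L^2}\le C\eta .
\end{equation}
Let $\mathcal K_v:L^2(0,3\pi)\to L^2(\T)$ send $\alpha$ to $N(3\pi)$ when $N(0)=0$. By Gronwall's lemma, $\|\mathcal K_v-\mathcal K_1\|\le C\eta$.

For $v\equiv1$ we have $B_v=B$, and
$$\widehat{\mathcal K_1\alpha}(k)=e^{-3\pi i(\omega_k-k)}\int_0^{3\pi}\alpha(\tau)e^{i\omega_k\tau}\,d\tau,\qquad \omega_k=k+\frac{2k}{1+k^2}.$$
The derivative of $\xi+2\xi/(1+\xi^2)$ is at least $\frac34$, so $\omega_{k+1}-\omega_k\ge\frac34$. Ingham's theorem \cite{Ing} states that exponentials with real frequencies separated by $d>0$ form a Riesz sequence in $L^2$ of any interval of length greater than $2\pi/d$. Since $3\pi>8\pi/3$, the operator $\mathcal K_1$ is onto between the complex spaces. It commutes with complex conjugation, so it is onto between the real spaces too.

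Fix a bounded right inverse $\mathcal R$ of $\mathcal K_1$. Its range $\mathcal H$ is closed. For small $\eta_0$ we have $\|\mathcal K_v\mathcal R-I\|\le\frac12$. So $\mathcal K_v:\mathcal H\to L^2(\T)$ is an isomorphism with uniformly bounded inverse.

Given $w_0,w_1\in\cW$, put $n_i=J_\ell^{-1}(w_i+\kappa-1)$, so that $\|n_i\|\le Cc_*\eta$. Extend the elements of $\mathcal H$ by zero for $\tau>3\pi$. The homogeneous evolution in \eqref{Neq} is invertible, with uniform bounds. Hence there is exactly one $\alpha\in\mathcal H$ such that the solution of \eqref{neq} with
$$n(0)=n_0,\qquad a(t)=v(t,0)\,\alpha(\theta(t))$$
satisfies $n(4\pi)=n_1$. Moreover $\|\alpha\|_{L^2}+\sup_t\|n(t)\|\le Cc_*\eta$. Define
$$\cT(w_0,w_1,v)=1-\kappa+J_\ell n .$$
For small $c_*$ this belongs to $\cV$. The range is relatively compact by Proposition \ref{p_lin}(i), and a fixed point is a trajectory from $w_0$ to $w_1$.

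It remains to prove continuity. Let $(w_{0,j},w_{1,j},v_j)\to(w_0,w_1,v)$. Then $n_{i,j}\rightharpoonup n_i$ in $L^2$ and $\theta_j\to\theta$ in $C^1$. Every subsequence has a further subsequence along which $\alpha_j\rightharpoonup\tilde\alpha\in\mathcal H$, and then $a_j\rightharpoonup v(\cdot,0)\,\tilde\alpha\circ\theta$. By Proposition \ref{p_lin}(i), this limit control steers $n_0$ to $n_1$. So $\tilde\alpha=\alpha$ by uniqueness. The same proposition now gives $\cT(w_{0,j},w_{1,j},v_j)\to\cT(w_0,w_1,v)$. \qed

\subsection{Proof of Proposition \ref{p_launch}}
We prescribe the final momentum and solve backward in time, removing each particle's momentum when it reaches $x=0$. Let $\eps>0$ and
$$\mu(y)=1+\eps(2\pi-y)^{-1/3}\quad\text{for }0<y<2\pi,\qquad \mu(y)=0\quad\text{otherwise}.$$
Then $\mu\in L^2$. Its singularity will make the removal end in finite time.

Let $L>0$, and let $\mathcal C$ be the closed convex set of $v\in C([-L,0];C^1(\T))$ with
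$$|v_x|\le v\le e^{2\pi}\|G\|_{L^\infty}\|\mu\|_{L^1}.$$
For $v\in\mathcal C$ and $t\le0$ we have $Y(t,x)\ge x$. Define a periodic function by
$$m(t,x)=\mu(Y(t,x))\,Y_x(t,x)^2,\qquad 0<x<2\pi .$$
If $x\ge0$ and $y=Y(t,x)\le2\pi$, then
\begin{equation}\label{dist}
|\log Y_x(t,x)|\le\int_t^0v(\sigma,\phi(\sigma,y))\,d\sigma=y-x\le2\pi .
\end{equation}
Hence $m\in C([-L,0];L^2)$, $\|m(t)\|\le e^{3\pi}\|\mu\|_{L^2}$ and $\|m(t)\|_{L^1}\le e^{2\pi}\|\mu\|_{L^1}$. Since $m\ge0$ and $|G'|\le G$, we get $G*m\in\mathcal C$. This use of the sign of the momentum is classical \cite{CE}.

For a continuous periodic function $\zeta$,
\begin{equation}\label{mzeta}
\langle m(t),\zeta\rangle=\int_{Y(t,0)}^{\infty}\frac{\zeta(\phi(t,y))}{\phi_y(t,y)}\,\mu(y)\,dy .
\end{equation}
Take $\zeta=G(x-\cdot)$. The formula shows that $v\mapsto G*m$ is continuous from $\mathcal C$ to $C([-L,0]\times\T)$. Its range is equicontinuous in $t$, because $\phi$, $1/\phi_y$ and $Y(\cdot,0)$ are uniformly Lipschitz in $t$ and $\mu\in L^1$. The range is also bounded in $C(H^2)$. So the map is continuous with relatively compact range in $C([-L,0];C^1)$. Schauder's theorem gives a fixed point $u=G*m\in C([-L,0];H^2)$.

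Put $d(t)=2\pi-Y(t,0)$, so that $d(0)=2\pi$. The symbol $\asymp$ will denote two sided bounds with positive constants that depend on $\eps$ but not on $L$. As long as $d(t)>0$, \eqref{dist} and \eqref{mzeta} give
$$u(t,0)\asymp\int_{2\pi-d}^{2\pi}\mu\,dy\asymp d^{2/3},\qquad d'=u(t,0)Y_x(t,0)\asymp d^{2/3}.$$
Thus $(d^{1/3})'\asymp1$. If $L$ is large, $d$ vanishes at a time $-\bar T>-L$, and $d(t)\asymp(t+\bar T)^3$ on $[-\bar T,0]$. In particular $m(-\bar T)=0$, and $u(t,0)>0$ for $t>-\bar T$.

Differentiating \eqref{mzeta} with $\zeta$ smooth, we find $m_t+\cL_um=a\delta_0$ on $(-\bar T,0)$, where
$$a(t)=d'(t)\,\mu(2\pi-d(t))\,Y_x(t,0)\asymp d^{1/3}\asymp t+\bar T .$$
After a shift of time, $u$ is a launch of width $0$. Its final state $G*\mu$ is within $C\eps$ of $1$ in $H^2$. \qed

\subsection{Proof of Proposition \ref{p_pers}}
We drop the index $j$ from $\ell_j,\kappa_j,f_j$. We write $o(1)$ for quantities that tend to $0$ as $j\to\infty$, uniformly in time. Put $\bar p=J_{\bar\ell}^{-1}\bar u$, and let $\bar m$ and $m_f$ be the momenta of $\bar u$ and $f$. Then
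\begin{equation}\label{o1}
\|m_f\|+\|g_\ell-g_{\bar\ell}\|_{H^{-1}}+\|J_\ell\bar p-\bar u\|_{H^1}=o(1).
\end{equation}
The main task is to preserve a lower bound $u(t,0)\ge c_1t^2$, which makes \eqref{linest} applicable.

\vspace{1.5mm}
\emph{Choice of constants.} Let
$$K=1+\sup\big\{|J_{\ell'}\bar p(t)|_{\ell'}:\ \ell'\in[0,1],\ t\in[0,\bar T]\big\},\qquad \beta=\langle g_{\bar\ell},G\rangle>0 .$$
If $\sup_t|v(t)|_\ell\le K$, then $\|G_{t,\sigma}-G\|_{L^\infty}\le C(K,\bar T)|t-\sigma|$. The measures $g_\ell$ have bounded total variation, and $\langle g_\ell,G\rangle\to\beta$. Hence there is $t_0\in(0,\bar T)$ such that, for all such $v$ and all $\ell$ close or equal to $\bar\ell$,
\begin{equation}\label{push}
\int_0^t\bar a(\sigma)\langle g_\ell,G_{t,\sigma}\rangle\,d\sigma\ge\tfrac14\beta c_0t^2,\qquad 0\le t\le t_0 .
\end{equation}
For $v=\bar u$ and $\ell=\bar\ell$, the left side equals $\langle\bar m(t),G\rangle=\bar u(t,0)$ by \eqref{dual}. Since $\bar u(\cdot,0)$ is continuous and positive on $[t_0,\bar T]$, we can fix $c_1\in(0,\beta c_0/8]$ with
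\begin{equation}\label{ubar}
\bar u(t,0)\ge2c_1t^2\qquad\text{on }[0,\bar T].
\end{equation}
We also have $\bar a/t\in L^2(0,\bar T)$ and $\int_0^t|\bar a|\le Ct^2$. By \eqref{Hm1}, $\|\bar u(t)\|_{H^1}\le Ct^2$.

Suppose that $v$ lies in some $\cB_\ell(M')$ and satisfies $\sup_t|v|_\ell\le K$ and $v(t,0)\ge c_1t^2$. Let $p$ solve \eqref{lin} with $B=0$, $a=\bar a$ and $p_0=J_\ell^{-1}(f(0)+\kappa)$. Set
$$m=g_\ell*p,\qquad \Gamma v=J_\ell p-\kappa .$$
By \eqref{linest}, $\Gamma v\in\cB_\ell(M)$ for a constant $M$ that does not depend on $M'$, $v$ or $j$. We enlarge $M$ so that it also bounds $\|f\|_\ell+\|J_\ell\bar p\|_\ell+\|c_1\bar T^2\|_\ell$ and $\|\bar u\|_{\bar\ell}$. Below, $C_M$ denotes a constant depending only on $M$ and the given launch.

\vspace{1.5mm}
\emph{A convex set.} Let $\mathcal C_j$ be the set of $v\in\cB_\ell(M)$ such that, for all $t\in[0,\bar T]$,
$$\text{(a)}\ \ v(t,0)\ge c_1t^2,\qquad \text{(b)}\ \ \|v(t)-f(t)\|_{H^1}\le C_1t^2,\qquad \text{(c)}\ \ \|v(t)-\bar u(t)\|_{H^1}\le\eps e^{\Lambda t}.$$
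We choose $C_1$ and $\Lambda$ large in terms of $C_M$, then $\eps$ small, and finally $j$ large. The set is closed and convex.

It is also nonempty. Let $\chi:[0,\bar T]\to[0,1]$ be continuous, equal to $0$ on $[0,t_\eps]$ and to $1$ on $[2t_\eps,\bar T]$. By \eqref{o1}, \eqref{ubar} and $\|\bar u(t)\|_{H^1}\le Ct^2$, the function
$$f+\chi J_\ell\bar p+(1-\chi)c_1t^2$$
belongs to $\mathcal C_j$ if $t_\eps$ is small and $j$ is large.

For $v\in\mathcal C_j$, \eqref{interp} and \eqref{o1} give
$$|v-J_\ell\bar p|_\ell\le C_N\big(\eps e^{\Lambda\bar T}+o(1)\big)+2CMN^{-1/2}\le1,$$
provided $N$ is large, $\eps$ is small and $j$ is large. Thus $|v|_\ell\le K$, and $\Gamma$ maps $\mathcal C_j$ into $\cB_\ell(M)$.

\vspace{1.5mm}
\emph{Invariance.} By \eqref{conj}, $m_t+\cL_vm=\bar ag_\ell$, and $m(0)=m_f(0)$. Therefore
\begin{align}
(\partial_t+\cL_v)(m-m_f)&=\bar ag_\ell-\cL_{v-f}\,m_f,\label{d1}\\
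(\partial_t+\cL_v)(m-\bar m)&=\bar a(g_\ell-g_{\bar\ell})-\cL_{v-\bar u}\,\bar m.\label{d2}
\end{align}
We have $\Gamma v-f=G*(m-m_f)$ and $\Gamma v-\bar u=G*(m-\bar m)-\kappa$. So \eqref{prod}, \eqref{Hm1} and \eqref{o1} yield
$$\|\Gamma v-f\|_{H^1}\le C_Mt^2+o(1)\,t^3,\qquad \|\Gamma v-\bar u\|_{H^1}\le o(1)+\frac{C_M}{\Lambda}\,\eps e^{\Lambda t},$$
uniformly for $v\in\mathcal C_j$. If $C_1,\Lambda\ge2C_M$ and $j$ is large, then $\Gamma v$ satisfies (b) and (c).

On $[t_0,\bar T]$, property (a) follows from (c) and \eqref{ubar} when $\eps$ is small. On $[0,t_0]$, apply \eqref{dual} to \eqref{d1} with $\zeta=G$. Using \eqref{push}, property (b) of $v$, and the sign condition on $f$, we get
$$(\Gamma v)(t,0)\ge f(t,0)+\tfrac14\beta c_0t^2-o(1)\,t^3\ge c_1t^2 .$$
Hence $\Gamma(\mathcal C_j)\subset\mathcal C_j$.

\vspace{1.5mm}
\emph{Conclusion.} By Proposition \ref{p_lin}(i), $\Gamma$ is continuous on $\mathcal C_j$ and has relatively compact range. It therefore has a fixed point $u_j$. This is a trajectory with control $\bar a$, with $u_j(0)=f_j(0)$ and $u_j(t,0)\ge c_1t^2$.

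By Proposition \ref{p_stab}, $u_j$ does not depend on $\eps$. Since $\eps$ can be taken arbitrarily small, (c) gives $u_j\to\bar u$ in $C([0,\bar T];H^1)$, and hence in $C([0,\bar T];C^1)$. By (a) and dominated convergence,
$$\bar a/\sqrt{u_j(\cdot,0)}\to\bar a/\sqrt{\bar u(\cdot,0)}\qquad\text{in }L^2(0,\bar T).$$
Proposition \ref{p_lin}(ii) now gives $J_{\ell_j}^{-1}(u_j+\kappa_j)\to\bar p$ in $C([0,\bar T];L^2)$. As $\kappa_j\to0$, the proof is complete. \qed

\section{Appendix}

\textbf{Explicit profiles.} For $s=2$ one can take $\gamma=\delta_0$, so that Theorem \ref{main} holds for a single point force. For $s=3$ one can take $\gamma=2(1-x)\mathbf 1_{[0,1]}$. Indeed,
$$\hat\gamma(\xi)=\frac{2(1-i\xi-e^{-i\xi})}{\xi^2},\qquad \hat\gamma(0)=1 .$$
The imaginary part $2(\sin\xi-\xi)/\xi^2$ does not vanish for $\xi\ne0$. At infinity, $\hat\gamma(\xi)=-2i/\xi+O(\xi^{-2})$ and $\hat\gamma'(\xi)=O(\xi^{-2})$. This gives \eqref{symbol} with $r=1$.

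For any $r>0$, let $h(x)=x^{r-1}e^{-x}\mathbf 1_{x>0}$. Its Fourier transform is a positive multiple of $(1+i\xi)^{-r}$. Take $\chi\in C_c^\infty(\R)$ with $\chi\ge0$ and $\chi=1$ near $0$. As $R\to\infty$, the function $h(x)(1-\chi(x/R))$ tends to $0$ in the Schwartz class. So for large $R$, the function $h(x)\chi(x/R)$ divided by its integral is a nonnegative profile of order $r$. It belongs to $L^2$ if $r>\frac12$, and to $C^k$ if $r>k+1$.

\vspace{2.5mm}
\textbf{On the hypotheses.} The actuator must have nonzero mean, because $\frac{d}{dt}\int_\T u=a\int_\T g$.

It also cannot be too smooth. Suppose that $g\in H^{s'-2}$ with $s'>s$. By the usual propagation of regularity, a solution in $C([0,T];H^s)$ starting from $0$ then stays in $H^{s'}$, so most of $H^s$ is out of reach. The same holds for any finite family of smooth actuators, such as the three modes of \cite{CDM}.

Finally, the circle cannot be replaced by the line. Let $\kappa=0$, let $g$ be compactly supported on $\R$ with $\int g=1$, and put $\bar x=\int xg$. A solution starting from rest has compactly supported momentum, and integration by parts in \eqref{mom} gives
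$$\frac{d}{dt}\int_\R(x-\bar x)\,m\,dx=\int_\R\Big(\frac32u^2+\frac12u_x^2\Big)dx$$
for every control. On the line, therefore, a fluid that has left the state of rest never returns to it. Sarychev \cite{Sar} found a similar contrast between periodic and nonperiodic chains of finitely many particles driven by one force.

\end{document}
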